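# Sharp Generalization Bounds for Message Passing Networks on Graphons without a Minimal Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well message passing neural networks (MPNNs) with mean aggregation generalize on a mixture of graphons. The bound of Maskey, Kutyniok and Levie assumes that graphon degrees are bounded below, and it deteriorates as the graphs become sparse. We remove the degree assumption and determine the exact worst-case rates. For Lipschitz graphons on a regular space of dimension $D$, a training set of $m$ graphs with $N$ nodes and sparsity factor $N^{-\alpha}$ is worth $mN^{(1+\alpha D)/(D+1)}$ independent samples. Thus the exponent $1/(D+1)$ is optimal for dense graphs, and sparsity improves it. We also find how much of a degree assumption is needed for every node to count as a sample. If the points of degree at most $s$ have measure $O(s^\beta)$, the threshold is $\beta=D/(2D+2)$ for symmetric graphons and $\beta=2^{-1/T}D/(D+1)$ for general graphons and networks of depth $T$. Explicit graphons attain our bounds up to constants, including their dependence on the noise level.

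## 1 Introduction

Message passing neural networks (Gilmer et al., 2017) are a standard tool for learning on graphs. In each layer, a node collects messages from its neighbors and uses them to update its feature. For graph classification, the final features are pooled into one vector. A common choice, used for example in GraphSAGE (Hamilton et al., 2017), is to average the incoming messages.

All nodes run the same computation, so one expects a large graph to act as many training samples. With mean aggregation, however, nodes do not contribute equally. A node with few neighbors gives each of them a large weight. If many such nodes share the same few neighbors, these *hubs* dominate the output. This paper measures the cost of that effect.

### 1.1 Uniform Generalization Bounds

Let $R_{\rm emp}$ be the average loss on $m$ independent labeled graphs, and let $R_{\rm exp}$ be its expectation. The generalization error of a class $\mathcal F$ of networks is
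$$\mathrm{GE}(\mathcal F)=\sup_{\Theta\in\mathcal F}|R_{\rm emp}(\Theta)-R_{\rm exp}(\Theta)|.$$
Maskey, Kutyniok and Levie (2024) sample each graph from one of $\Gamma$ Lipschitz graphons on a space of dimension $D$, with noise level $\varepsilon$ and sparsity factor $N^{-\alpha}$. They state a bound of the form
$$\mathbb E\,\mathrm{GE}^2\lesssim \frac{2^\Gamma}{m}\Big(1+C\,\frac{N^{2\alpha}\log N}{N^{1/(D+1)}}+C'\varepsilon\Big),\tag{1}$$
where $C$ and $C'$ account for the complexity of the networks.

A lower bound $\mathrm d_{\min}>0$ on the graphon degree is central to their argument. The constants blow up as $\mathrm d_{\min}\to0$, and the factor $N^{2\alpha}$ comes from replacing $\mathrm d_{\min}$ by $N^{-\alpha}\mathrm d_{\min}$. The assumption excludes graphons as simple as $W(x,y)=xy$.

### 1.2 Main Contribution

We determine the best bound of the form (1) when the degree assumption is weakened or dropped. We measure the complexity of a class by its covering numbers; Remark 2.1 explains why some such measure is necessary.

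First, we identify the effective number of samples in one graph for *every* measurable graphon. It is the reciprocal of a collision probability of two random walks (Theorem 2.1).

Second, we compute its worst-case value for Lipschitz graphons (Theorems 2.2 and 2.3). With no degree assumption, the correct size factor is
$$N^{-(1+\alpha D)/(D+1)}.$$
At $\alpha=0$ this is the power of $N$ in (1). There it comes from a covering argument. Here it comes from hubs, and it cannot be improved even for a single linear network with one layer. The dependence on $\alpha$ has the opposite sign to that in (1).

Third, we give the exact size and noise factors under a tail bound on small degrees. For symmetric graphons their exponents do not depend on depth. For general graphons, each additional layer can concentrate influence on fewer nodes.

The proofs compare a network with its own mean at size $N$. Comparing it with the graphon limit cannot give these rates (Proposition 5.1).

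### 1.3 Related Work

**Convergence of GNNs.** Keriven et al. (2020) prove convergence of graph convolutional networks on sparse random graphs under a degree lower bound. Maskey et al. (2022, 2024) prove convergence uniformly over Lipschitz MPNNs, also under such a bound. Cordonnier et al. (2023) treat general aggregations using bounded differences.

**Generalization bounds of GNNs.** The closest works are Maskey et al. (2022, 2024), whose data model we adopt. Keriven and Viegas (2026) combine bounded differences with covering numbers to study node-level learning on one graph. They also separate concentration at a fixed size from convergence to a limit. Their inequality uses a common bound for the influence of all nodes, whereas our rates depend on how unevenly influence is spread. Levie (2023) and Amran et al. (2026) derive distribution-free bounds from compactness, which decay in the number of graphs. The compactness argument in Corollary 2.1 follows Böker et al. (2023).

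**Influence and concentration.** Xu et al. (2018) relate influence in GNNs to random walks. For linear averaging on a given network, the role of influential nodes is well known in economics (Golub and Jackson, 2010; Acemoglu et al., 2012). The latter paper expresses aggregate fluctuations through the Euclidean norm of an influence vector. Our maximal inequality combines the coupling of Marton (1996) with an entropy argument in the style of Russo and Zou (2016).

## 2 MPNNs and their Generalization without a Minimal Degree

Feature spaces carry the supremum norm. Throughout, $\alpha\in[0,1]$, $\varepsilon\in[0,1/2]$, $T\ge1$ and $N\ge2T$. We write
$$\rho=N^{-\alpha},\qquad \lambda=\rho N\in[1,N].$$
The constants $c,C>0$ may change from line to line. They depend only on the network parameters $L,B,K,T$ and, where it is assumed, on the constants of Definition 2.2.

### 2.1 Random Graph Models

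A *template* consists of a standard Borel probability space $(\chi,\mu)$, a measurable graphon $W:\chi^2\to[0,1]$, and a measurable signal $f:\chi\to[-1,1]^F$. The graphon degree is $\mathrm d_W(x)=\int W(x,y)\,d\mu(y)$.

The *noise* is a random pair $(V,g)$ of measurable functions with $|V|\le\varepsilon$, $\|g\|\le\varepsilon$ and $0\le W+V\le1$ pointwise. Its law is arbitrary, and it is drawn afresh for each graph. Independently of the noise, draw $X_1,\dots,X_N$ i.i.d. from $\mu$ and uniform variables $U_{ij}\in[0,1]$. Set $a_{ii}=0$ and
$$a_{ij}=\mathbf 1\{U_{ij}<\rho(W+V)(X_i,X_j)\}\quad(i\ne j),\qquad \mathbf f_i=(f+g)(X_i).$$
In the directed model all $U_{ij}$ are independent. If $W$ and $V$ are symmetric, one may instead take $U_{ij}=U_{ji}$, which gives undirected graphs. The proofs cover both models.

A *mixture* draws a label $y\in[\Gamma]$ with probability $\gamma_y>0$, and then draws a graph from template $y$ with its own noise law.

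### 2.2 Message Passing Neural Networks

Let $\deg_i=\sum_j a_{ij}$ and $P_{ij}=a_{ij}/\max(1,\deg_i)$. Let $u=(1/N,\dots,1/N)$ be the uniform row vector. An MPNN computes $\mathbf f^{(0)}=\mathbf f$ and
$$\mathbf f_i^{(t)}=\Psi^{(t)}\Big(\mathbf f_i^{(t-1)},\ \sum_jP_{ij}\Phi^{(t)}(\mathbf f_i^{(t-1)},\mathbf f_j^{(t-1)})\Big),\qquad \Theta(G,\mathbf f)=\Upsilon(u\mathbf f^{(T)}).$$
In particular, an isolated node receives the message $0$.

Fix $L,B,K\ge1$. The class $\mathrm{Lip}$ contains all such networks, of any widths, for which $\Upsilon$ is $K$-Lipschitz and each $\Phi^{(t)},\Psi^{(t)}$ is $L$-Lipschitz with norm at most $B$ at the origin. It contains the linear networks
$$\Theta_t(G,\mathbf f)=uP^t\mathbf f,\qquad 0\le t\le T.$$

The loss $\mathcal L(\cdot,y)$ is $1$-Lipschitz with values in $[0,1]$. For $\mathcal F\subset\mathrm{Lip}$, let $\mathcal N(r)$ be the least size of a subset whose losses approximate those of every member of $\mathcal F$ within $r$, uniformly over labels and over graphs with features in $[-2,2]^F$. A finite class has $\mathcal N(0)\le|\mathcal F|$. A class that depends in a Lipschitz way on $p$ bounded parameters has $\log\mathcal N(r)=O(p\log(1/r))$ as $r\to0$.

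### 2.3 The Effective Sample Size

**Definition 2.1.** For a graphon $W$, put
$$h(x)=\mathrm d_W(x)+\frac1\lambda,\qquad k(x,y)=\frac{W(x,y)}{h(x)},$$
$$\pi_0=1,\qquad \pi_{t+1}(y)=\int\pi_t(x)k(x,y)\,d\mu(x).$$
The *collision rate* and the *noise sensitivity* of $W$ are
$$\kappa(W)=\frac1N\sum_{t=0}^T\|\pi_t\|_{L^2(\mu)}^2,\qquad \omega(W)=\sum_{t=0}^{T-1}\int\frac{\varepsilon}{\varepsilon+h}\,\pi_t\,d\mu.$$

We have $\int k(x,y)\,d\mu(y)\le1$, so $\pi_t$ is the density at time $t$ of a random walk that can be killed. Killing corresponds to reaching an isolated node. We write $\pi_t(A)=\int_A\pi_t\,d\mu$.

### 2.4 Assumptions on the Graphons

Set $\eta=D/(D+1)$, where $D>0$.

**Definition 2.2.** Let $0\le\beta<\eta$. A graphon is *$(D,\beta)$-regular* if $\chi$ has a measurable pseudometric and there are constants $c_0>0$ and $L_W,C_0\ge1$ such that:

1. every ball of radius $r\le1$ has measure at least $c_0r^D$;
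2. every function $W(x,\cdot)$ is $L_W$-Lipschitz;
3. $\mu(\mathrm d_W\le s)\le C_0s^\beta$ for all $s>0$.

For $\beta=0$, condition 3 is empty. We also omit the condition $W(x,x)=1$ of Maskey et al. (2024), which together with conditions 1 and 2 would force a minimal degree. Condition 1 strengthens their covering assumption, and Corollary 2.1 shows that a covering assumption alone is not enough.

Define $\theta=\beta/\eta\in[0,1)$ and
$$q=\begin{cases}\theta&\text{for symmetric graphons},\\ \theta^T&\text{for general graphons},\end{cases}\qquad
\Lambda_q(\lambda)=\begin{cases}\lambda^{\eta(1-2q)}&q<1/2,\\ \log(e\lambda)&q=1/2,\\ 1&q>1/2.\end{cases}$$
Our rate is
$$\mathcal E=\frac{\Lambda_q(\lambda)}N+\varepsilon^2\Big(\varepsilon+\frac1\lambda\Big)^{2\eta q-2}.\tag{2}$$

### 2.5 The Main Generalization Results

The lower bounds in the theorems use one template and the loss $\mathcal L(z)=\min(1,|1-z|/2)$. The *signed template* of $W$ is $\chi\times\{\pm1\}$ with an independent uniform sign. Its graphon ignores the sign, and its signal equals the sign.

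**Theorem 2.1.** (a) For every mixture, every $\mathcal F\subset\mathrm{Lip}$ and every $r\ge0$,
$$\mathbb E\,\mathrm{GE}(\mathcal F)^2\le C\Big(\frac{\Gamma-1}m+r^2+\frac{\log(2\mathcal N(r))}m\max_{y}\big(\kappa(W^y)+\omega(W^y)^2\big)\Big).$$

(b) For the noise-free signed template of any graphon $W$, some $t\le T$ satisfies
$$\mathbb E\,\mathrm{GE}(\{\Theta_t\})^2\ge c\,\kappa(W)/m.$$

Thus one graph is worth $1/\kappa(W)$ samples. If $\mathrm d_W\ge\mathrm d_{\min}$, then $\pi_t\le1/\mathrm d_{\min}$, and so $\kappa\le(T+1)/(N\mathrm d_{\min})$ at every sparsity level. The next two theorems describe what happens without this assumption.

**Theorem 2.2.** Every $(D,\beta)$-regular graphon satisfies $\kappa(W)+\omega(W)^2\le C\mathcal E$.

**Theorem 2.3.** Let $D\in\mathbb N$ and $0\le\beta<\eta$. In both the symmetric and the general case, there is a $(D,\beta)$-regular graphon with the following properties. It is Lipschitz in both variables, and its regularity constants depend only on $D$ and $\beta$.

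(a) For a scalar Lipschitz signal, a suitable noise law and one linear network $\Theta_\tau$,
$$\mathbb E\,\mathrm{GE}(\{\Theta_\tau\})^2\ge c\,\mathcal E/m.$$

(b) Suppose $q<1/2$, and let $p\in\mathbb N$. After adding an independent color to each point, which the graphon and the pseudometric ignore, there are a signal and a class $\mathcal F$ of $2^p$ networks such that, without noise,
$$\mathbb E\,\mathrm{GE}(\mathcal F)^2\ge c\,\frac{\min(p,\,mN\lambda^{-\eta})}{m}\cdot\frac{\Lambda_q(\lambda)}N.$$

For $\beta>0$, the graphon does not depend on $m,N,\alpha,\varepsilon$ or $T$. For $\beta=0$ it depends on $\lambda$, and one fixed graphon satisfies (a) with the loss of a factor $\log(e\lambda)^{2D+2}$.

To read these bounds, first take $\beta=\varepsilon=0$ and $\Gamma=1$. The worst case over graphons, bounded signals and classes of $2^p$ networks is then
$$\mathbb E\,\mathrm{GE}^2\asymp\min\Big(1,\ \frac{p}{mN^{(1+\alpha D)/(D+1)}}\Big).$$
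This says exactly how far the complexity of a class may exceed the number of training graphs.

For $\alpha<1$, the worst-case size factor has order $1/N$ if and only if $q>1/2$. This means $\beta>D/(2D+2)$ for symmetric graphons and $\beta>2^{-1/T}D/(D+1)$ for general ones. Finally, for $\varepsilon\ge1/\lambda$ the noise factor has order $\varepsilon^{2\eta q}$. For general graphons, its exponent decays geometrically with depth.

We also obtain a qualitative statement for the whole Lipschitz class.

**Corollary 2.1.** Fix $F$, $\Gamma$ and $\alpha$, and let $\varepsilon=0$. As $N\to\infty$,
$$\mathbb E\,\mathrm{GE}(\mathrm{Lip})^2\le C(\Gamma-1)/m+o(1).$$
If $\alpha>0$, this holds uniformly over $m$ and over all measurable templates. If $\alpha=0$, it holds uniformly over $m$ and over $(D,0)$-regular graphons with given constants, but it does not hold uniformly over templates on a four-point space.

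**Remark 2.1.** Maskey et al. (2024) state (1) for all of $\mathrm{Lip}$, but the factor $1/m$ cannot hold for that class. Take $W\equiv1$ and $f(x)=x$ on the uniform cube $[0,1]^D$, with loss $\min(1,|z|)$. Consider the network that averages the distance from each node's feature to the set of all $mN$ training features. Its empirical risk is $0$, and a volume bound shows that its expected risk is at least $c(mN)^{-1/D}$. For $D\ge3$ and fixed $N$, this contradicts (1) as $m\to\infty$. The step at issue moves a supremum over networks inside a variance. We use none of their results below.

## 3 Concentration of Graph MPNNs

We first bound the change in a network's output by random walk probabilities, and then estimate those probabilities on the random graph. Define the *influence* of node $j$ by
$$I_j=\sum_{t=0}^T(uP^t)_j.$$

**Lemma 3.1.** Consider two graphs on $[N]$ with features in $[-2,2]^F$ and transition matrices $P,P'$. Put
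$$Q_{ij}=\min(P_{ij},P'_{ij}),\qquad e_i=\|\mathbf f_i-\mathbf f'_i\|,\qquad \Delta_i=\sum_j|P_{ij}-P'_{ij}|.$$
Every $\Theta\in\mathrm{Lip}$ satisfies
$$\|\Theta(G,\mathbf f)-\Theta(G',\mathbf f')\|\le C\sum_{t\le T}uQ^te+C\sum_{t<T}uQ^t\Delta.\tag{3}$$
If the induced subgraphs and features agree outside a set $S$ of nodes, the right side is at most $C\sum_{j\in S}(I_j+I_j')$.

*Proof.* All features and messages are bounded by $C$, by induction over the layers. Let $e_i^{(t)}$ be the distance between the two features of node $i$ at layer $t$. In the aggregation, write $P=Q+(P-Q)$ and $P'=Q+(P'-Q)$. This gives, entrywise,
$$e^{(t)}\le C\big(e^{(t-1)}+Qe^{(t-1)}+\Delta\big).$$
Iterating and pooling proves (3).

For the last claim, fix $i\notin S$. The differences $P_{ij}-P'_{ij}$ with $j\notin S$ all have the same sign. They vanish unless $i$ has a neighbor outside $S$, in which case both rows sum to one. Their absolute values therefore sum to at most $|(P\mathbf 1_S)_i-(P'\mathbf 1_S)_i|$. Hence
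$$e\le4\cdot\mathbf 1_S,\qquad \Delta\le2(\mathbf 1_S+P\mathbf 1_S+P'\mathbf 1_S).$$
Insert these bounds in (3). Use $Q\le P'$ in the terms containing $P'$, and $Q\le P$ in the others. ∎

A *path* is a walk with distinct nodes. For a substochastic matrix $Q$, let $Q(\gamma)$ be the product of its entries along $\gamma$. Put $\sigma_t^Q(j)=N^{-1}\sum_\gamma Q(\gamma)$, summing over paths of length $t$ that end at $j$. Every walk decomposes into a path with a closed walk inserted at each node. The closed walks of length $l$ at $i$ have total weight $(Q^l)_{ii}\le1$, and there are at most $2^T$ choices of their lengths. Thus
$$(uQ^t)_j\le2^T\sum_{s\le t}\sigma_s^Q(j),\qquad t\le T.\tag{4}$$

The next two lemmas concern noise-free graphs. For a fixed noise, they apply to the graphon $W+V$.

**Lemma 3.2.** Let $A_0\subset A\subset[N]$ with $1\le|A|\le2T+1$, and put $\deg_i^A=\sum_{j\notin A}a_{ij}$. Then
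$$c\prod_{i\in A_0}\frac1{\lambda h(X_i)}\le\mathbb E\Big[\prod_{i\in A_0}\frac1{1+\deg_i^A}\,\Big|\,X_A\Big]\le C\prod_{i\in A_0}\frac1{\lambda h(X_i)}.$$
Given $X_A$, these degrees are independent of the variables $U_{ij}$ with $i,j\in A$.

*Proof.* The independence is immediate from the model. The function $(z_i)\mapsto\prod_i z_i^{-1}$ is convex on the positive orthant, and $\mathbb E[1+\deg_i^A\mid X_A]\le\lambda h(X_i)$. Jensen's inequality gives the lower bound.

For the upper bound, assign to the nodes of $A$ disjoint blocks of $n=\lfloor N/|A|\rfloor-1$ nodes outside $A$. Count only the neighbors of $i$ in its own block. Given $X_A$, these counts are independent with laws $\mathrm{Bin}(n,\rho\,\mathrm d_W(X_i))$. Now use $n+1\ge cN$ and
$$\mathbb E\frac1{1+\mathrm{Bin}(n,z)}\le\min\Big(1,\frac1{(n+1)z}\Big).\qquad∎$$

**Lemma 3.3.** We have $\mathbb E\sum_jI_j^2\le C\kappa(W)$. Moreover, for $t\le T$,
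$$\mathbb E[(uP^t)_j\mid X_j]\ge c\,\pi_t(X_j)/N.\tag{5}$$

*Proof.* By (4), the first claim reduces to bounding $\mathbb E\sum_j\sigma_t^P(j)^2$. This is a sum over pairs of paths $\gamma,\gamma'$ with a common endpoint. Cut both paths at the first node of $\gamma$ that lies on $\gamma'$. The two initial pieces, of lengths $a$ and $b$, share only their endpoint. The continuations of each piece have total weight at most one.

Fix two such pieces, and let $A$ be their set of $a+b+1$ nodes. Their edges use distinct uniform variables in either model. Each node other than the endpoint starts exactly one edge $(i,j)$, and $P_{ij}\le a_{ij}/(1+\deg_i^A)$. Since $\rho W/(\lambda h)=k/N$, Lemma 3.2 bounds the expected product of the weights by
$$CN^{-a-b}\int\pi_a\pi_b\,d\mu.$$
There are at most $N^{a+b+1}$ choices of nodes, and the two starting points contribute a factor $N^{-2}$. Therefore
$$\mathbb E\sum_j\sigma_t^P(j)^2\le\frac CN\sum_{a,b\le t}\int\pi_a\pi_b\,d\mu\le C\kappa(W).$$

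For (5), keep only the paths of length $t$ ending at $j$. There are at least $(N/2)^t$ of them. On a path with node set $A$, we have $P_{il}\ge a_{il}/(T(1+\deg_i^A))$. By Lemma 3.2, each path has conditional expected weight at least $cN^{-t}\pi_t(X_j)$. ∎

**Lemma 3.4.** Fix a noise $(V,g)$. Construct a clean graph $G$ and a noisy graph $G'$ from the same $X$ and $U$. Then every $\Theta\in\mathrm{Lip}$ satisfies
$$\mathbb E\|\Theta(G,\mathbf f)-\Theta(G',\mathbf f')\|\le C\omega(W).$$
Moreover, $\kappa(W+V)\le C(\kappa(W)+\omega(W)^2)$.

*Proof.* Put $\psi=\varepsilon/(\varepsilon+h)$. Since $\psi\ge\varepsilon/3$, the first sum in (3) is at most $C\varepsilon\le C\omega$. For the second sum, we use (4) and
$$\Delta_i\le\min\Big(2,\ \frac{2\sum_j|a_{ij}-a'_{ij}|}{\max(1,\deg_i)}\Big).$$
Fix a path $\gamma$ of length $t<T$ ending at $i$, and a node $j\ne i$. Let $A$ consist of $j$ and the nodes of $\gamma$. If $(i,j)$ uses the same uniform variable as an edge of $\gamma$, then $Q(\gamma)|a_{ij}-a'_{ij}|=0$, because $Q$ is supported on edges present in both graphs. Otherwise, given $X_A$, the event $a_{ij}\ne a'_{ij}$ has probability at most $\rho\varepsilon$ and is independent of the path edges and the degrees $\deg^A$.

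Use $Q\le P$ and $\max(1,\deg_i)\ge(1+\deg_i^A)/2$, apply Lemma 3.2, and sum over $j$. Together with the alternative bound $\Delta_i\le2$, this yields
$$\mathbb E[Q(\gamma)\Delta_i\mid X_\gamma]\le CN^{-t}\min\Big(1,\frac{\varepsilon}{h(X_i)}\Big)\prod_{(l,l')\in\gamma}k(X_l,X_{l'}).$$
The minimum is at most $2\psi(X_i)$. Integrating and summing over paths proves the first claim.

Let $k',\pi'_t$ belong to $W+V$. If $h(x)\ge2\varepsilon$, then $k'(x,y)\le2k(x,y)+2\varepsilon/h(x)$. Otherwise $\psi(x)>1/3$. In both cases,
$$k'(x,y)\le2k(x,y)+3\psi(x)\big(1+k'(x,y)\big).$$
It follows that $\pi'_t\le2^t\pi_t+z_t$, where $z_0=0$ and
$$z_{t+1}(y)=\int\Big[z_t(x)k'(x,y)+3\cdot2^t\pi_t(x)\psi(x)\big(1+k'(x,y)\big)\Big]d\mu(x).$$
We have $\|k'(x,\cdot)\|_1\le1$ and $k'\le\lambda$, so $\|k'(x,\cdot)\|_2\le\sqrt N$. Induction gives $\|z_t\|_1\le C\omega$ for $t\le T$. Minkowski's inequality then gives $\|z_t\|_2\le C\sqrt N\,\omega$, which proves the second claim. ∎

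## 4 Generalization Analysis of MPNNs without a Minimal Degree

**Proof of Theorem 2.1.** (a) At a cost of $2r$, replace $\mathcal F$ by a subset of size $\mathcal N(r)$. Let $\mathcal L_l$ be the loss on training graph $l$. Let $\mathcal L'_l$ be its conditional expectation given the label and the noise, and let $\mathcal L''_l$ be its conditional expectation given only the label. Then
$$R_{\rm emp}-R_{\rm exp}=\frac1m\sum_l(\mathcal L_l-\mathcal L'_l)+\frac1m\sum_l(\mathcal L'_l-\mathcal L''_l)+\Big(\frac1m\sum_l\mathcal L''_l-R_{\rm exp}\Big).$$
We bound the expected squared maximum of each term.

For the first term, condition on all labels and noises. Give node $j$ of each graph the coordinate $(X_j,(U_{ij},U_{ji})_{i<j})$. These $mN$ coordinates are independent. Changing a set of them leaves the induced subgraphs and features on all other nodes unchanged. By Lemma 3.1, the maximal inequality of Lemma A.1 applies with weights $CI_j/m$. By Lemmas 3.3 and 3.4, their expected sum of squares is at most $C\max_y(\kappa(W^y)+\omega(W^y)^2)/m$.

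For the second term, condition on the labels and use the $m$ noises as coordinates. By Lemma 3.4, changing one noise changes the term by at most $C\max_y\omega(W^y)/m$. Apply Lemma A.1 with these constant weights.

The third term is at most $\sum_y|\hat\gamma_y-\gamma_y|$ in absolute value, where $\hat\gamma_y$ are the empirical label frequencies. Its square is at most $\sum_y(\hat\gamma_y-\gamma_y)^2/\gamma_y$, which has expectation $(\Gamma-1)/m$.

(b) The signs are independent of the graph. Hence $\mathbb E\Theta_t=0$ and, by (5) and Jensen's inequality,
$$\mathbb E\Theta_t^2=\mathbb E\sum_j(uP^t)_j^2\ge c\,\|\pi_t\|_2^2/N.\tag{6}$$
The loss is affine on $[-1,1]$, so $\mathbb E\,\mathrm{GE}(\{\Theta_t\})^2=\mathbb E\Theta_t^2/(4m)$. Choose $t$ to maximize $\|\pi_t\|_2$. ∎

**Proof of Theorem 2.2.** If $W(x,y)=w$, then $W(x,\cdot)\ge w/2$ on the ball of radius $w/(2L_W)$ about $y$. Hence $\mathrm d_W(x)\ge cw^{D+1}$, and
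$$k(x,y)\le Ch(x)^{-\eta}.\tag{7}$$
We also use the following fact, obtained by summing over dyadic ranges of the degree. If a measure $\pi$ satisfies $\pi(\mathrm d_W\le s)\le Cs^b$ for all $s>0$, then for fixed $a>b\ge0$,
$$\int(s+\mathrm d_W)^{-a}\,d\pi\le Cs^{b-a}\qquad(s>0).\tag{8}$$

*Step 1: one step of the walk.* Suppose that $\pi_t(\mathrm d_W\le s)\le Cs^{\eta v}$ for all $s>0$, where $0\le v<1$. Given a set $A$ of positive measure, put $s=\mu(A)^{1/\eta}$. By (7),
$$\int_Ak(x,y)\,d\mu(y)\le\min\big(1,Cs^\eta h(x)^{-\eta}\big)\le Cs^\eta(s+\mathrm d_W(x))^{-\eta}.$$
Integrating against $\pi_t$ and using (8) gives
$$\pi_{t+1}(A)\le C\mu(A)^v.\tag{9}$$

*Step 2: visits to small degrees.* We claim that
$$\pi_t(\mathrm d_W\le s)\le Cs^{\eta q}\qquad(0\le t<T,\ s>0).\tag{10}$$
For $t=0$ we have the exponent $\beta=\eta\theta$. Applying (9) to $A=\{\mathrm d_W\le s\}$ multiplies the exponent by $\theta$. Thus $\pi_t$ has exponent $\eta\theta^{t+1}\ge\eta\theta^T$, which proves the general case.

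If $W$ is symmetric, then $\int h(x)k(x,y)\,d\mu(x)=\mathrm d_W(y)\le h(y)$. With the same set $A$, we have $\pi_0\le\mathbf 1_A+h/s$. Hence, for every $t\ge1$,
$$\pi_t(A)\le\mu(A)+\frac1s\int_A\mathrm d_W\,d\mu\le2\mu(A).$$
This proves (10) with $q=\theta$.

*Step 3: the two rates.* By (8) and (10), with $a=1$ and $s=\varepsilon+1/\lambda$,
$$\omega(W)\le C\varepsilon(\varepsilon+1/\lambda)^{\eta q-1}.$$
For $1\le t\le T$, equations (7), (8) and (10) give $\|\pi_t\|_\infty\le C\lambda^{\eta(1-q)}$. Applying (9) with $v=q$ to the set $\{\pi_t>z\}$ gives $\mu(\pi_t>z)\le Cz^{-1/(1-q)}$. Therefore
$$\|\pi_t\|_2^2\le1+C\int_1^{C\lambda^{\eta(1-q)}}z^{1-1/(1-q)}\,dz\le C\Lambda_q(\lambda).\qquad∎$$

**Proof of Corollary 2.1.** We first show that $\mathrm{Lip}$ has $\mathcal N(r)<\infty$ for every $r>0$. Put $Z_0=[-2,2]^F$ and $Z_{t+1}=Z_t\times\mathcal M(Z_t)$, where $\mathcal M$ denotes the subprobability measures with the bounded Lipschitz metric. These spaces are compact. Assign to node $i$ the types
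$$z_i^0=\mathbf f_i,\qquad z_i^{t+1}=\Big(z_i^t,\ \sum_jP_{ij}\delta_{z_j^t}\Big).$$
By induction, each coordinate of $\mathbf f_i^{(t)}$ is a function of $z_i^t$ that is bounded by $C$ and $C$-Lipschitz. For each label, the loss is therefore a $C$-Lipschitz function of $N^{-1}\sum_i\delta_{z_i^T}\in\mathcal M(Z_T)$. The Arzelà–Ascoli theorem gives $\mathcal N(r)<\infty$, independently of $N$.

By Theorem 2.1(a), it now suffices that $\kappa\to0$ uniformly. Every graphon has $\pi_t\le\lambda$, so $\kappa\le(T+1)N^{-\alpha}$. For $\alpha=0$, Theorem 2.2 gives $\kappa\le CN^{-1/(D+1)}$ for regular graphons.

For the negative claim, let $\alpha=0$, $\chi=\{0,1\}$, $\mu(\{1\})=1/N$ and $W(x,y)=\mathbf 1\{x\ne y\}$. Then $\pi_1(1)\ge N/4$, so $\kappa\ge1/16$. By Theorem 2.1(b), the signed template has $\mathbb E\,\mathrm{GE}^2\ge c/m$ for every $N$, although $\Gamma=1$. ∎

## 5 Extremal Examples

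We now prove Theorem 2.3. Let
$$\chi=[0,1]^D\times\{0,1\}\times\{\pm1\}$$
carry the uniform measure. Use the supremum distance within each of the four cubes, and distance $1$ between different cubes. We call the second coordinate the *sheet*. The signal $f$ is the sign, and $|x|$ denotes the supremum norm of the first coordinate.

For a Lipschitz function $\varphi:[0,1]\to[0,1]$, put
$$w(x,y)=\tfrac12\big(\varphi(|x|)-|y|\big)_+.$$
We define two graphons, both of which ignore the signs.

| Sheets of $(x,y)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| Symmetric example | $0$ | $w(x,y)$ | $w(y,x)$ | $1/2$ |
| Directed example | $w(x,y)$ | $0$ | $1/2$ | $0$ |

In both examples, $\mathrm d_W\ge1/4$ on sheet 1, and
$$\mathrm d_W(x)=\frac{\varphi(|x|)^{D+1}}{4(D+1)}\quad\text{on sheet 0}.\tag{11}$$

For $\beta>0$, take $\varphi(r)=r^{1/\theta}$. By (11), both graphons are $(D,\beta)$-regular. Put $\tau=1$ in the symmetric example and $\tau=T$ in the directed one, so that $q=\theta^\tau$. The *target sheet* is sheet 1 in the symmetric example and sheet 0 in the directed one.

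For $\beta=0$, use the symmetric example in both cases, with $\tau=1$ and $\varphi\equiv\lambda^{-1/(D+1)}$.

### 5.1 Dependence on the Graph Size

Let $\beta>0$. Consider the Markov chain $Y_0,\dots,Y_\tau$ with kernel $W/\mathrm d_W$, started uniformly on sheet 0. Its radii $r_t=|Y_t|$ satisfy
$$r_{t+1}=r_t^{1/\theta}b_t,$$
where the $b_t$ are i.i.d. with density $D(D+1)b^{D-1}(1-b)$ on $(0,1)$. Hence $r_\tau=r_0^{1/q}\bar b$, where $\bar b\in(0,1)$ is independent of $r_0$ and $\mathbb P(\bar b\ge1/2)\ge c$. Since $\mathbb P(r_0^{1/q}\le r)=r^{Dq}$, the density of $r_\tau$ is at least $cr^{Dq-1}$ for $r\le1/2$.

Put $r_*=\frac14\lambda^{-1/(D+1)}$. The radii decrease, so (11) gives $\mathrm d_W(Y_t)\ge cr_\tau^{D+1}$ for $t<\tau$. On every trajectory with $r_\tau\ge r_*$, we therefore have $k\ge cW/\mathrm d_W$ at every step. The function $\pi_\tau$ depends only on the sheet and the radius. Consequently, on the target sheet,
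$$\pi_\tau(y)\ge c|y|^{-D(1-q)}\qquad\text{for a.e. }y\text{ with }r_*\le|y|\le1/2.$$
It follows that
$$\|\pi_\tau\|_2^2\ge c\int_{r_*}^{1/2}r^{-1-D(1-2q)}\,dr\ge c\Lambda_q(\lambda).\tag{12}$$
Let $\mathsf H$ be the part of the target sheet where $r_*\le|y|\le2r_*$. This is the set of hubs, and it satisfies
$$\mu(\mathsf H)\le\lambda^{-\eta},\qquad \pi_\tau(\mathsf H)\ge c\lambda^{-\eta q}.\tag{13}$$

For $\beta=0$, we have $h(x)\le2/\lambda$ and $W(x,y)\ge r_*$ whenever $x$ is on sheet 0 and $y\in\mathsf H$. Thus $\pi_1\ge c\lambda^\eta$ on $\mathsf H$. Since $\mu(\mathsf H)\ge c\lambda^{-\eta}$, both (12) and (13) hold with $q=0$.

By (6), the noise-free model therefore satisfies
$$\mathbb E\Theta_\tau^2\ge c\Lambda_q(\lambda)/N.\tag{14}$$

### 5.2 Dependence on the Noise

Assume $\varepsilon>0$, and put $s=\varepsilon+1/\lambda\le3/2$. For $\beta>0$, consider the event
$$r_0^{(D+1)/q}\in[s/4,s/2],\qquad b_t\ge1/2\ \text{ for all }t<\tau-1.\tag{15}$$
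It has probability at least $cs^{\eta q}$. On this event, $cs\le\mathrm d_W(Y_{\tau-1})\le Cs$, and all earlier degrees are at least $cs$.

We take $g=0$, and construct for each $\zeta\in\{\pm1\}$ a perturbation $V_\zeta$ such that
$$\zeta\,\mathbb E[\Theta_\tau\mid V_\zeta]\ge c\,\varepsilon s^{\eta q-1}.\tag{16}$$

*Symmetric example.* Take
$$V_\zeta(x,y)=\tfrac\varepsilon2\big(\mathbf 1\{f(x)=\zeta\}+\mathbf 1\{f(y)=\zeta\}\big),$$
and write $\mathrm d'=\mathrm d_{W+V_\zeta}$. Given $X_i=x$ and the set of neighbors of $i$, each neighbor's position has density $(W+V_\zeta)(x,\cdot)/\mathrm d'(x)$. Its sign therefore has mean $\zeta\varepsilon/(4\mathrm d'(x))$. The node has a neighbor with probability at least $c\min(1,\lambda\mathrm d'(x))$. Hence
$$\zeta\,\mathbb E[\Theta_1\mid V_\zeta]\ge c\int\frac{\varepsilon}{\mathrm d_W+s}\,d\mu.\tag{17}$$
For $\beta>0$, the event (15) now gives (16). For $\beta=0$, use that $\mathrm d_W\le s$ on all of sheet 0.

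*Directed example.* Take $V_\zeta(x,y)=\varepsilon$ if $y$ is on sheet 1 and has sign $\zeta$, and $V_\zeta(x,y)=0$ otherwise. The signs of the nodes on sheet 0 remain independent of the graph, so their contribution to $\Theta_T$ has mean zero. A walk can step to a node on sheet 1 only if that node has sign $\zeta$. By (5), applied to $W+V_\zeta$,
$$\zeta\,\mathbb E[\Theta_T\mid V_\zeta]\ge c\,\pi'_T(\text{sheet 1}).$$
On the event (15), the perturbed kernel is at least $cW/\mathrm d_W$ during the first $T-1$ steps. Its last step enters sheet 1 with mass at least $c\varepsilon/s$. This proves (16).

**Proof of Theorem 2.3(a).** Let $V=0$ with probability $1/2$, and let $V=V_{\pm1}$ with probability $1/4$ each. Reversing all signs shows that $\mathbb E\Theta_\tau=0$. By (14), (16) and Jensen's inequality, $\mathbb E\Theta_\tau^2\ge c\mathcal E$. Dividing by $4m$ proves the bound.

To obtain a fixed graphon for $\beta=0$, use the symmetric example with $\varphi(r)=e^{1-1/r}$ and $\varphi(0)=0$. Put $a=\lambda^{-1/(D+1)}$. The points $x$ on sheet 0 with $\varphi(|x|)\in[a/e,a]$ have measure at least $c\log(e\lambda)^{-D-1}$. They satisfy $\mathrm d_W(x)\le1/\lambda$, and $k(x,y)\ge c\lambda^\eta$ for all $y$ on sheet 1 with $|y|\le a/(2e)$. Inserting these estimates in (6) and (17) gives (a) with the stated logarithmic loss. ∎

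### 5.3 Dependence on the Complexity

**Proof of Theorem 2.3(b).** Give each point an independent uniform color in $[p]$. A point with sign $\xi$ and color $a$ gets the signal $\xi\mathbf e_a\in\mathbb R^p$, where $\mathbf e_a$ is the standard basis vector.

For $z\in\{\pm1\}^p$, the assignment $\phi_z(0)=0$, $\phi_z(\pm\mathbf e_a)=\pm z_a/2$ is $1$-Lipschitz. Extend it to $\mathbb R^p$ by McShane's theorem. Let $\mathcal F$ consist of the $2^p$ networks $uP^\tau\phi_z(\mathbf f)$. Each has mean zero.

Index all $mN$ training nodes by $i$. Let $\xi_i$ be the sign of node $i$, and let $v_i=(uP^\tau)_i/m$, computed in its own graph. Maximizing over $z$ gives
$$\mathrm{GE}(\mathcal F)=\frac14\sum_{a=1}^p\Big|\sum_{i\text{ of color }a}v_i\xi_i\Big|.$$
Let $n$ be the number of training nodes in $\mathsf H$, let $n_a$ be the number of those with color $a$, and let $J\le1$ be their total weight $\sum v_i$. Khintchine's inequality and the Cauchy–Schwarz inequality give
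$$\mathbb E\,\mathrm{GE}(\mathcal F)\ge c\,\mathbb E\sum_{i:X_i\in\mathsf H}\frac{v_i}{\sqrt{n_{\mathrm{color}(i)}}}\ge c\,\mathbb E\frac{J}{\sqrt{1+n/p}}.$$
The last step is Jensen's inequality over the colors, which are independent of everything else.

By (5) and (13), $\mathbb EJ\ge c\lambda^{-\eta q}$. The variable $n$ is binomial with mean at most $n_*=mN\lambda^{-\eta}$, and $n_*\ge\lambda^{1-\eta}$. For a sufficiently large constant $C_1$, the Chernoff bound gives
$$\mathbb P(n>C_1n_*)\le2^{-C_1n_*}\le\tfrac12\mathbb EJ.$$
Since $J\le1$, we conclude that
$$\mathbb E\,\mathrm{GE}(\mathcal F)\ge c\lambda^{-\eta q}\min\big(1,\sqrt{p/n_*}\big).$$
Squaring proves (b). ∎

### 5.4 Comparison with Convergence to the Graphon Limit

Maskey et al. (2022, 2024) control generalization through the distance to the continuous network $\Theta(W,f)$, which aggregates with the kernel $W/\mathrm d_W$. Without a minimal degree, this distance can be far larger than the fluctuations.

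**Proposition 5.1.** In the noise-free directed example with $\beta>0$ and signal $f\equiv1$,
$$\Theta_T(W,f)-\mathbb E\,\Theta_T(G,\mathbf f)\ge\tfrac14\lambda^{-\eta\theta^T}.$$

*Proof.* Degrees are positive almost everywhere, so $\Theta_T(W,f)=1$. On the graph, $\Theta_T$ is the probability that the random walk survives $T$ steps.

Put $a=\lambda^{-1/(D+1)}$. With probability $a^{Dq}/2$, the starting node $i_0$ lies on sheet 0 and has radius at most $a^q$. If the walk then survives $T-1$ steps, it is at a point $x$ with $\varphi(|x|)\le a$. The radii strictly decrease, so the outgoing edges of this node have not yet been examined. Given all positions, the chance that it has a neighbor is at most
$$\frac\rho2\sum_{j\ne i_0}(a-|X_j|)_+.$$
This quantity is independent of $X_{i_0}$ and has mean at most $\lambda a^{D+1}/2=1/2$. The walk therefore dies with probability at least $a^{Dq}/4$. ∎

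Thus, on one fixed Lipschitz graphon, the convergence exponent tends to zero geometrically with depth. By Theorem 2.2, the variance of every network remains $O(N^{-1/(D+1)})$ at each fixed depth.

## 6 Conclusion

We determined the worst-case dependence of generalization on graph size, sparsity and noise for mean aggregation without a minimal degree. Large graphs still help, at a rate set by how strongly random walks concentrate on hubs. Symmetry prevents this concentration from compounding across layers. Sparsity limits it, because the nodes that would depend on the smallest sets of hubs become isolated. This last point concerns the gap between training and test risk, and does not mean that sparse graphs are easier to classify.

Our lower bounds establish the dependence on class size only for the noise-free term with $q<1/2$, and they use signals that need not be Lipschitz for that purpose. For the whole Lipschitz class, Corollary 2.1 gives no sharp rate. The constants grow with $T$, so networks whose depth increases with $N$ need a separate analysis.

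## Appendix A: A Maximal Inequality

The following inequality needs only the *expected* sum of squared influences. The coupling is Marton's (1996); see also Boucheron et al. (2013, Chapter 8). We include the argument because the weights depend on both configurations.

**Lemma A.1.** Let $\xi=(\xi_1,\dots,\xi_n)$ have independent coordinates in standard Borel spaces. Suppose that bounded measurable functions $Z_1,\dots,Z_M$ and nonnegative measurable weights $w_j$ satisfy
$$|Z_a(\xi)-Z_a(\xi')|\le\sum_j\big(w_j(\xi)+w_j(\xi')\big)\mathbf 1\{\xi_j\ne\xi'_j\}$$
for all $a,\xi,\xi'$. With $v=\mathbb E\sum_jw_j(\xi)^2$,
$$\mathbb E\max_a(Z_a-\mathbb EZ_a)^2\le\big(4\log(2M)+2\big)v.$$

*Proof.* Center the functions and adjoin their negatives. Their maximum $Z\ge0$ satisfies the same difference inequality, so the Efron–Stein inequality gives $\operatorname{Var}Z\le2v$. It remains to bound $\mathbb EZ$.

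Let $A_a$ be the event that $a$ is the first maximizing index, and put $p_a=\mathbb P(A_a)$. Fix $a$ with $p_a>0$. We couple $\xi$ with a vector $\xi'$ whose law is that of $\xi$ conditioned on $A_a$. Let $g_j$ be the density of the conditional law of $\xi'_j$ given $\xi'_{<j}$, relative to the law of $\xi_j$. At step $j$, given the past, couple these two laws maximally.

Given the past and $\xi_j$, the probability of disagreement is $s_j=(1-g_j(\xi_j))_+$. Given the past and $\xi'_j$, it is $s'_j=(1-1/g_j(\xi'_j))_+$. The vector $\xi_{>j}$ is independent of the first $j$ steps, and $\xi'_{>j}$ depends on them only through $\xi'_{\le j}$. Therefore
$$\mathbb E[Z_a\mid A_a]=\mathbb E[Z_a(\xi')-Z_a(\xi)]\le\mathbb E\sum_j\big(w_j(\xi)s_j+w_j(\xi')s'_j\big).$$

Taylor's formula gives, for $g\ge0$,
$$(1-g)_+^2+g(1-1/g)_+^2=\frac{(g-1)^2}{\max(1,g)}\le2(g\log g-g+1).$$
By the chain rule for relative entropy, $\mathbb E\sum_j(s_j^2+s_j'^2)\le2\log(1/p_a)$. The Cauchy–Schwarz inequality now yields
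$$\mathbb E[Z_a\mid A_a]\le\sqrt{2\log(1/p_a)}\,\Big(v+\mathbb E\Big[\sum_jw_j^2\,\Big|\,A_a\Big]\Big)^{1/2}.$$
Multiply by $p_a$, sum over $a$, and apply Cauchy–Schwarz once more. Since $\sum_ap_a\log(1/p_a)\le\log(2M)$, we obtain $\mathbb EZ\le2\sqrt{v\log(2M)}$. Adding the variance bound completes the proof. ∎
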